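# Thresholds for Perfect Source Anonymity of Asynchronous Gossip with Switchable Transmission Modes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Artificial noise has been suggested as a way to protect the source of a gossip in wireless networks. We ask when a choice of noise or power levels can bring the leakage to exactly zero. The attacker sees the ordered identities of the senders it detects, but not the time, mode, addressee or content of a call. Up to constant factors, the answer depends on one number, the *exposure* $\kappa$, which compares the stealthiest way to deliver a message with the most conspicuous way to transmit. First, perfect anonymity among $n$ nodes is impossible if $\kappa>1/n$. In particular, noise that affects the receiver and the attacker equally and independently never achieves it. Second, it is achievable on the complete network for every $\kappa<1/n$, provided that the most conspicuous mode is reliable. Finally, it is achievable on every connected network if $\kappa\le 1/(1100n)$. For a set of candidate sources in a bounded-degree network, the threshold is of the order of the reciprocal of its Steiner tree size. Our protocols know the topology, the delivery probabilities and the ratios of the detection probabilities. They use acknowledgments and may keep transmitting after all nodes are informed.

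**Index Terms**—gossip protocol, differential privacy, source anonymity, artificial noise, power control

## I. INTRODUCTION

A node that starts a gossip cannot avoid transmitting first, since nobody else has anything to send. An eavesdropper who overhears each transmission with some probability therefore always has a chance of catching the source in the act. Differential privacy [1] measures how much this reveals.

Bellet, Guerraoui and Hendrikx [2] introduced this measure for gossip on the complete network. Huang and Dai [3] considered general networks and an attacker who detects each sender with probability $\alpha$. In the asynchronous setting, they showed that $(\epsilon,\delta)$-differential privacy on $n$ nodes requires

$$\delta\ge\alpha-e^{\epsilon}\frac{1-\alpha}{n-1}.\tag{1}$$

They also studied wireless noise that makes both delivery and detection fail with probability $f$, and suggested artificial noise as a privacy tool. Jin, Huang and Dai [4] computed the positive privacy loss of private gossip and introduced privacy within a candidate set. Limits and guarantees against curious nodes are given in [5].

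Perfect guarantees are known in other models. Adaptive diffusion hides the source among the informed nodes of a regular tree from an attacker who takes a snapshot [6]. Dining cryptographers networks hide the sender by making every participant transmit [7]. Random routing and decoy traffic are standard in sensor networks [8], and artificial noise is standard in physical-layer secrecy [9]. To our knowledge, no protocol with zero leakage is known when only informed nodes may transmit and every transmission may be overheard.

Artificial noise, unlike natural noise, can be switched on and off. In this work, each call is therefore made in one of several *modes*, which the attacker cannot tell apart. We ask which sets of modes make the observation independent of the source. The answer is expressed through the exposure $\kappa$ of Definition 2. When all modes deliver reliably, $\kappa$ is the ratio of the smallest detection probability to the largest. There are three contributions.

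1) Perfect anonymity within a set $Q$ requires $\kappa\le1/|Q|$ and $\kappa\le4/\mathrm{St}(Q)$, where $\mathrm{St}(Q)$ is the size of a minimum Steiner tree. This holds however weak the attacker is. The noise of [3], with independent failures, has $\kappa>1/2$, so it cannot make even two sources indistinguishable.

2) On the complete network, if the most conspicuous mode is reliable, a simple protocol is perfectly anonymous for every $\kappa<1/n$. The constant in the first bound is thus exact.

3) On every connected network, perfect anonymity is achievable when $\kappa\le1/(1100n)$, so the topology moves the threshold by at most a constant factor. Within $Q$, it is achievable when $\kappa\le1/(122\,d_{\max}\mathrm{St}(Q))$, where $d_{\max}$ is the maximum degree.

Section II defines perfect anonymity, and Section III states the model and its assumptions. The results are proved in Section IV. Section V concludes.

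## II. PROBLEM FORMULATION

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes. Node $u$ has neighbor set $N(u)$ and degree $d_u$, and the extreme degrees are $d_{\min}$ and $d_{\max}$. One node, the source, initially holds the information. Let $p^{(i)}$ be the law of the attacker's observation when the source is $i$.

**Definition 1:** Let $Q\subseteq V$ with $|Q|\ge2$. A protocol is *$(\epsilon,\delta)$-differentially private within $Q$* [4] if

$$p^{(i)}(\mathcal S)\le e^\epsilon p^{(j)}(\mathcal S)+\delta$$

for all $i,j\in Q$ and all events $\mathcal S$. It is *perfectly anonymous within $Q$* if this holds with $\epsilon=\delta=0$. We omit "within $Q$" when $Q=V$.

Under perfect anonymity the attacker's posterior equals its prior. The prediction uncertainty of [2], [3] then takes its largest possible value, $n-1$.

We write $\mathrm{St}(Q)$ for the least number of edges of a tree in $G$ that contains $Q$.

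## III. SYSTEM MODEL

### A. Gossip Protocol

There is a finite set of modes. In a *call*, an informed node selects a mode $m$ and then draws a uniformly random neighbor as the addressee. Independently of this draw, the call is delivered with probability $s_m\in(0,1]$. The caller learns the addressee and whether the call was delivered. The acknowledgment counts as part of the call.

A protocol selects callers and modes using the source, the earlier calls and its own randomness. Almost surely, it must stop after finitely many calls with every node informed. As in [2], it need not stop at the first moment at which this is so.

Our impossibility results allow central control. Our protocols instead begin by passing a single *token*. Only the holder calls, and a header tells the addressee whether it takes the token and what remains to be done. They end with a *broadcast* from some node $u$. This is standard gossip started afresh from $u$ in a mode of highest detection probability. Nodes informed earlier stay silent until the broadcast reaches them, and it stops once it has reached all nodes.

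### B. Time Model

We use the asynchronous model of [3], in which active nodes call at the ticks of independent Poisson clocks. Only the order of the calls matters below. Remark 2 treats the synchronous model.

### C. Observation Model

A call in mode $m$ is detected with probability $a_m\in(0,1]$, independently of everything else, including its delivery. The protocol never learns which calls were detected.

The attacker knows $G$ and the protocol, and observes the ordered list of the callers of the detected calls. This list is a finite word over the alphabet $V$. The attacker sees no times, modes, addressees or contents.

For example, noise of level $f$ in [3] is the mode

$$(s_m,a_m)=\big(1-f,\ \alpha(1-f)\big).\tag{2}$$

Power control, or jamming aimed at the attacker, may instead reduce $a_m$ much more than $s_m$.

### D. Exposure

Let $\beta=\max_m a_m$ and $\eta_m=a_m/\beta$. Detection can be generated in two stages. Each call in mode $m$ is *marked* with probability $\eta_m$, and each marked call is detected with probability $\beta$. The *marked word* lists the callers of the marked calls in order.

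**Definition 2:** The *exposure* of the set of modes is

$$\kappa=\min_m\frac{\eta_m}{\eta_m+s_m-\eta_ms_m}.\tag{3}$$

**Remark 1:** Suppose a node repeats calls in mode $m$ until one is delivered. The fraction in (3) is the probability that at least one of these calls is marked. Scaling all the $a_m$ by a common factor leaves $\kappa$ unchanged. With a single mode, $\kappa=1$.

Fix a mode attaining (3), call it *quiet*, and denote its parameters by $s$ and $\eta$. Fix a mode with $a_m=\beta$ and call it *loud*. Loud calls are always marked.

A *whisper* consists of quiet calls repeated until one is delivered, whereupon the recipient takes the token. The recipient is a uniform neighbor and is independent of the marks.

## IV. MAIN RESULTS

We identify a signed measure $X$ on words with the formal series $\sum_yX(y)\,y$. The empty word is $1$, and multiplication is concatenation. The law of the concatenation of independent words is then the product of their laws. Let $D_u$ be the law of the marked word of a broadcast from $u$.

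The following lemma removes $\beta$ from the problem. Its proof uses generating functions for the deletion channel, as is usual in trace reconstruction [10], [11].

**Lemma 1:** A protocol is perfectly anonymous within $Q$ if and only if its marked word has the same law for all sources in $Q$.

*Proof:* The observation is obtained from the marked word by keeping each letter with probability $\beta$. This proves sufficiency.

For necessity, let $P$ be the law of the marked word. Let $c(y,w)$ count the occurrences of $y$ as a subsequence of $w$, and put

$$g_y(z)=\sum_{|w|\ge|y|}P(w)\,c(y,w)\,z^{|w|-|y|}.$$

Since $c(y,w)\le|w|^{|y|}$, this function is analytic for $|z|<1$. The attacker observes $y$ with probability $\beta^{|y|}g_y(1-\beta)$. Counting nested pairs of position sets in $w$ gives

$$\frac{g_y^{(k)}(z)}{k!}=\sum_{|y'|=|y|+k}c(y,y')\,g_{y'}(z).$$

The law of the observation therefore determines every derivative of $g_y$ at $1-\beta$. Hence it determines $g_y$, and with it $P(y)=g_y(0)$. ∎

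### A. Limits of Perfect Anonymity

We use the following form of the factor-two bound for the cut relaxation of the Steiner tree problem [12]. Suppose that nonnegative edge weights have total at least $1$ across every cut that separates two nodes of $Q$. Then the sum of all the weights is at least $\mathrm{St}(Q)/2$.

**Theorem 1:** If some protocol is perfectly anonymous within $Q$, then

$$\kappa\le\min\left\{\frac1{|Q|},\ \frac4{\mathrm{St}(Q)},\ \frac1{\sqrt{d_{\min}}}\right\}.\tag{4}$$

*Proof:* Let $b(u)$ be the probability that the marked word begins with $u$. By Lemma 1, $b$ is the same for all sources in $Q$. Also $\sum_ub(u)\le1$.

Let the source be $i\in Q$, and consider the first call that is marked or delivered. It exists almost surely and is made by $i$. Whatever its index and mode, its conditional probability of being marked is at least $\kappa$, by (3). Thus

$$b(i)\ge\kappa.\tag{5}$$

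Summing over $Q$ gives the first bound.

Call a call *early* if no call strictly before it is marked. Let $x_i(u)$ be the expected number of early delivered calls by $u$ when the source is $i$. The expected number of early marked calls by $u$ is $b(u)$. Since (3) implies $\eta_m\ge\kappa s_m$ for every mode,

$$x_i(u)\le b(u)/\kappa.\tag{6}$$

Take a cut separating two nodes of $Q$. One of its sides, $S$, has $b(S)\le1/2$. Choose a source $i\in S\cap Q$, and consider the first call delivered to a node outside $S$. Either this call is early, or the marked word begins with a node of $S$. Therefore

$$\frac12\le1-b(S)\le\sum_{u\in S}x_i(u)\frac{|N(u)\setminus S|}{d_u}.$$

By (6), the edge weights

$$\frac2\kappa\left(\frac{b(u)}{d_u}+\frac{b(v)}{d_v}\right),\qquad uv\in E,$$

have total at least $1$ across the cut. Their sum over all edges is at most $2/\kappa$. This gives $\mathrm{St}(Q)\le4/\kappa$.

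Finally, take distinct $i,j\in Q$ and let $i$ be the source. The marked word can begin with $j$ only if an early call was delivered to $j$. By (5) and (6),

$$\kappa\le b(j)\le\sum_{u\in N(j)}\frac{x_i(u)}{d_u}\le\frac1{\kappa\,d_{\min}}.\qquad∎$$

**Theorem 2:** Suppose that all modes have the form (2), with a common $\alpha\in(0,1]$ and arbitrary levels $f\in[0,1)$. Then no protocol is perfectly anonymous within any $Q$. Moreover, every $(\epsilon,\delta)$-differentially private protocol satisfies

$$\delta\ge\frac{\alpha}{1+\alpha}-\frac{e^\epsilon}{(1+\alpha)(n-1)}.\tag{7}$$

*Proof:* Since $\beta\le\alpha$, we have $\eta_m\ge s_m$. The fraction in (3) is thus at least $1/(2-\eta_m)>1/2$. Hence $\kappa>1/|Q|$, and Theorem 1 gives the first assertion.

For the second, repeat the proof of (5) with detection in place of marking. Given that a call is detected or delivered, it is detected with probability

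$$\frac{a_m}{a_m+s_m-a_ms_m}=\frac{\alpha}{1+\alpha f}\ge\frac{\alpha}{1+\alpha}.$$

So the observation begins with the source with probability at least $\alpha/(1+\alpha)$.

Now argue as in [3]. Under a fixed source $i$, some $j\ne i$ begins the observation with probability at most $1/((1+\alpha)(n-1))$. Comparing this event under the sources $j$ and $i$ proves (7). ∎

**Remark 2:** The wireless bound in [3] has leading term $\alpha(1-f)$, which vanishes as $f\to1$. Inequality (7) shows that the actual leakage has a floor. Heavier noise forces the source to retransmit, and no noise schedule escapes (1) with $\alpha$ replaced by $\alpha/(1+\alpha)$.

In the synchronous model, where the rounds of detected calls are revealed, no set of modes gives perfect anonymity. Take the earliest round in which a call has positive probability under some source $i\in Q$. Node $i$ can be detected in that round when it is the source, but not under any other source in $Q$.

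### B. Perfect Anonymity in the Complete Network

**Theorem 3:** Let $G$ be complete, and suppose that loud calls are always delivered. If $\kappa<1/n$, there is a perfectly anonymous protocol.

*Proof:* By Remark 1, the marked word of a whisper by $u$ has law $(1-\kappa)+\kappa h_u$, where

$$h_u=\sum_{t\ge1}h(t)u^t$$

and $h$ is a probability distribution that does not depend on $u$. A *shout* by $u$ consists of $t$ loud calls, with $t$ drawn from $h$. Its marked word has law $h_u$. Put

$$\rho=\frac{\kappa(n-1)}{1-\kappa}<1,\qquad\gamma=\frac{1-\rho}{n}.$$

A *relay* by $u$ begins with a shout. With probability $\rho$, the addressee of the last call takes the token and performs a relay in turn. Otherwise $u$ starts a broadcast. This procedure ends almost surely, and the law $C_u$ of its marked word satisfies

$$C_u=(1-\rho)h_uD_u+\rho\,h_u\bar C_u,\qquad\bar C_u=\frac1{n-1}\sum_{v\ne u}C_v.$$

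The protocol is as follows. With probability $\gamma$, the source $i$ shouts and then starts a broadcast. Otherwise it whispers, and the recipient performs a relay.

Our choices give $(1-\gamma)(1-\kappa)=(n-1)/n$ and $(1-\gamma)\kappa=\rho/n$. The marked word therefore has law

$$\gamma h_iD_i+(1-\gamma)(\kappa h_i+1-\kappa)\bar C_i=\frac1nC_i+\frac{n-1}n\bar C_i=\frac1n\sum_{u\in V}C_u.$$

This does not depend on $i$, so Lemma 1 applies. ∎

**Remark 3:** The protocol is a variant of private gossip [2] in which only the first hand-over can be quiet. The later calls are deliberately easy to overhear. They give every other node the same chance as the source of being heard first.

### C. Perfect Anonymity in General Networks

In a general network, the token is first carried quietly to a fixed root. Decoy excursions from the root then cancel the statistical trace of this journey.

An *aimed hop* from $u$ to a specified neighbor repeats quiet calls until one is delivered to that neighbor, which takes the token. Its *cost* is $d_u$, while a whisper has cost $1$. A *segment* is either one whisper by a specified node or a fixed path traversed by aimed hops. Costs add along a segment.

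**Definition 3:** A *routing scheme of load $\Lambda$* for $Q$ consists of a root $r$, a finite list of segments $\sigma$ with costs $\ell_\sigma\le\Lambda$ and weights $w_\sigma\ge0$, and a rule for each source $i\in Q$. The rule carries the token from $i$ to $r$ through distinct segments of the list, and chooses each segment from the earlier segments and the recipients of their whispers. We require the following.

- (i) For every source in $Q$ and every set $A$ of segments, all of $A$ is used with probability at most $\prod_{\sigma\in A}w_\sigma$.
- (ii) $\sum_\sigma w_\sigma\ell_\sigma\le\Lambda$.
- (iii) Every node that calls in some segment is joined to $r$ by a path whose degrees sum to at most $\Lambda$.

The next lemma is the main step. Its use of a geometric series to absorb a family of small perturbations is in the spirit of Rubio de Francia's iteration [13].

**Lemma 2:** Suppose that $Q$ has a routing scheme of load $\Lambda$ and that $\kappa\le1/(61\Lambda)$. Then some protocol is perfectly anonymous within $Q$. For each source in $Q$, it makes at most $6\Lambda/s$ calls in expectation before its broadcast.

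*Proof:* Put $\theta=\eta/s$. Since $\kappa\ge\eta/(\eta+s)$ and $\Lambda\ge1$,

$$\eta\le\theta\le\frac{\kappa}{1-\kappa}\le\frac1{60\Lambda}.\tag{8}$$

For $\lambda\ge1$, define

$$\|X\|_\lambda=\sum_y|X(y)|\lambda^{|y|}.$$

These norms are complete and submultiplicative, and they increase with $\lambda$. For a nonnegative series, $\|X\|_1$ is its mass. Absolute values and inequalities of series are taken coefficientwise.

*Step 1: One hop is close to the identity.* A quiet call by $u$ has marked law $q=1-\eta+\eta u$, and $\|1-q\|_3=4\eta$. A Neumann series gives $\|q^{-1}-1\|_3\le5\eta$.

A whisper or aimed hop of cost $\ell\le\Lambda$ repeats this call until a success of probability $p=s/\ell$. Its marked law and the inverse of that law are

$$H=pq\big(1-(1-p)q\big)^{-1},\qquad H^{-1}=1+\frac{q^{-1}-1}{p}.$$

Both are series in the single letter $u$. By (8) and a second Neumann series,

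$$\|H^{-1}-1\|_3\le5\theta\ell,\qquad\|H-1\|_3\le6\theta\ell.\tag{9}$$

Consequently the marked law $H_\sigma$ of a segment satisfies

$$\|H_\sigma-1\|_3\le e^{6\theta\ell_\sigma}-1\le7\theta\ell_\sigma.$$

*Step 2: The inverses of all routes have a common majorant.* Let $R_i$ be the marked law of the route from $i\in Q$, and put

$$F=\sum_\sigma w_\sigma|H_\sigma-1|.$$

By (ii), $\|F\|_3\le7\theta\Lambda$.

Given the sequence of segments used, their marked words are independent with laws $H_\sigma$. Thus $R_i$ is the expectation of the ordered product of the factors $1+(H_\sigma-1)$. Expand this product over subsequences. No segment repeats, so (i) yields

$$|R_i-1|\le\sum_{k\ge1}F^k.$$

It follows that $R_i$ is invertible, and that $Z_i:=R_i^{-1}-1=\sum_{j\ge1}(1-R_i)^j$ satisfies

$$|Z_i|\le Z:=\sum_{k\ge1}2^{k-1}F^k,\qquad\|Z\|_3\le\frac{\|F\|_3}{1-2\|F\|_3}\le10\theta\Lambda\le\frac16.\tag{10}$$

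*Step 3: The root can add or subtract any letter.* Consider almost surely finite procedures that start with the token at $u$, end with it at $v$, and take no account of which other nodes are informed. Let $\mathcal K_{uv}$ be the set of nonnegative multiples of their marked laws. These sets have three properties.

- $\mathcal K_{uv}$ is closed under countable sums of finite mass, by choosing a procedure at random.
- $\mathcal K_{uv}\mathcal K_{vw}\subseteq\mathcal K_{uw}$, by running one procedure after another.
- $\mathcal K_{uu}$ contains every nonnegative series of finite mass in the letter $u$, since $u$ can make loud calls while keeping the token.

Say that $\Phi$ *covers* $X$ from $u$ to $v$ if both $\Phi+X$ and $\Phi-X$ lie in $\mathcal K_{uv}$. Taking nonnegative combinations of these two series shows that

$$C\Phi+cX\in\mathcal K_{uv}\quad\text{whenever }|c|\le C.\tag{11}$$

Covers multiply. Suppose $\Phi$ covers $X$ from $u$ to $v$, and $\Phi'$ covers $X'$ from $v$ to $w$. Then $\Phi\Phi'$ covers $XX'$ from $u$ to $w$, because

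$$\Phi\Phi'\pm XX'=\tfrac12(\Phi+X)(\Phi'\pm X')+\tfrac12(\Phi-X)(\Phi'\mp X').$$

Let $H$ be the marked law of an aimed hop from $u$ to $v$. The series $|H^{-1}|\pm H^{-1}$ lie in $\mathcal K_{uu}$, and

$$|H^{-1}|H\pm1=\big(|H^{-1}|\pm H^{-1}\big)H.$$

So $|H^{-1}|H$ covers $1$ from $u$ to $v$. By (9), its norm $\|\cdot\|_3$ is at most $e^{12\theta d_u}$. Also, the letter $v$ covers itself from $v$ to $v$.

For each node $v$ that calls in some segment, multiply these covers along the path in (iii): go from $r$ to $v$, insert the letter $v$, and return. The result is a series $\Phi_v$ that covers $v$ from $r$ to $r$, with

$$\|\Phi_v\|_2\le2e^{24\theta\Lambda}\le2e^{0.4}<3.\tag{12}$$

*Step 4: Cancellation.* For a word $y=y_1\cdots y_k$ in these letters, let $\Phi_y=\Phi_{y_1}\cdots\Phi_{y_k}$, which is $1$ for the empty word. Then $\Phi_y$ covers $y$ from $r$ to $r$. Only such words occur in $Z$. Define

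$$M=\sum_yZ(y)\Phi_y.$$

This series does not depend on the source. By (10) and (12),

$$\|M\|_2\le\|Z\|_3\le10\theta\Lambda\le\frac16.$$

By (10) and (11), both $M$ and $M+Z_i$ lie in $\mathcal K_{rr}$. Hence so does

$$X_i:=R_i^{-1}(1-M)^{-1}=1+(M+Z_i)\sum_{k\ge0}M^k.$$

Let $\mu=\|M\|_1$. Since $R_iX_i=(1-M)^{-1}$ and $R_i$ has mass $1$, the series $(1-\mu)X_i$ has mass $1$. It is therefore the marked law of a procedure from $r$ to $r$.

The protocol for a source $i\in Q$ runs the route to $r$, then this procedure, and then a broadcast from $r$. Sources outside $Q$ simply broadcast. For $i\in Q$, the marked word has law

$$R_i\cdot(1-\mu)X_i\cdot D_r=(1-\mu)(1-M)^{-1}D_r,$$

which does not depend on $i$. Lemma 1 gives perfect anonymity.

Finally, the expected number of marked calls before the broadcast is

$$\frac{\sum_y|y|M(y)}{1-\mu}\le\frac{\|M\|_2}{2(1-\mu)}\le6\theta\Lambda.$$

Each of these calls is quiet or loud, so it is marked with probability at least $\eta$. The expected number of calls before the broadcast is thus at most $6\theta\Lambda/\eta=6\Lambda/s$. ∎

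Aimed hops along a spanning tree give load at most $2|E|$, which can be quadratic in $n$. The next construction reduces the load by replacing most aimed hops with whispers.

It uses the familiar fact that any node is adjacent to at most three nodes of a shortest path. In particular, the degrees along a shortest path sum to at most $3n$ [14].

**Lemma 3:** Every connected network has a routing scheme of load $18n$ for $Q=V$.

*Proof:* A node has *level* $k$ if its degree lies in $[2^k,2^{k+1})$. Choose any root $r$ and set $T=\{r\}$. Write $N[T]$ for $T$ together with its neighbors. For each $k$ from the highest level down to $0$, perform two steps.

- (a) While some node $v$ of level $k$ has distance $m\ge3$ from $T$, take a shortest path $v=v_m,\dots,v_1,v_0$ from $v$ to $T$. Insert $v_1,\dots,v_m$ into $T$ in this order. Call them *backbone nodes*, and let $v_{j-1}$ be the successor of $v_j$.
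- (b) Let $T_k$ be the current set $T$. Call the nodes of level $k$ outside $T_k$ *entry nodes*, and insert them into $T$.

At the end $T=V$. During stage $k$, every node outside $T$ has degree less than $2^{k+1}$. Every entry node of level $k$ is within distance $2$ of $T_k$.

The route passes through a sequence of *stations*, starting at the source and stopping when the station is $r$.

- A backbone station makes an aimed hop to its successor, which is the next station. This segment has weight $1$.
- An entry station of level $k$ whispers. This segment also has weight $1$. If the recipient $v$ lies in $T_k$, it is the next station. Otherwise the token follows a fixed shortest path from $v$ to $T_k$ by aimed hops, and the endpoint is the next station. This path is a segment labeled $(k,v)$, of weight $2^{-k}$.

Each station was inserted into $T$ before the preceding one, so the route reaches $r$ and no station repeats. The set $T_k$ contains no entry node of level $k$ or lower. Hence the route has at most one entry station per level, and no segment repeats. Given the past, the whisper at an entry station of level $k$ reaches any particular node with probability at most $2^{-k}$. This proves (i).

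Shortest paths give (iii), and they show that every segment has cost at most $3n$. It remains to prove (ii).

*Backbone hops.* Suppose that one insertion of a path in (a) increases $|N[T]|$ by $g$. For $j\ge3$, all neighbors of $v_j$ were previously outside $N[T]$. Thus

$$d_v\le g,\qquad\sum_{j\ge3}d_{v_j}\le3g.$$

Each of $v_1,v_2$ has degree less than $2^{k+1}\le2d_v\le2g$. So the path costs at most $7g$, and all backbone hops together cost at most $7n$.

*Whispers.* These cost at most $n$ in total.

*Segments $(k,v)$.* Fix $v$. If $v$ is adjacent to $T_k$, the segment costs $d_v<2^{k+1}$. The weighted cost of all such segments is at most

$$\sum_{k:\,2^{k+1}>d_v}2^{-k}d_v\le4.$$

Otherwise $v\notin N[T_k]$. Since $v$ is adjacent to an entry node of level $k$, it joins $N[T]$ in step (b) of stage $k$. This case therefore occurs for at most one $k$. The path then has at most three hops, each of cost less than $2^{k+1}$, so its weighted cost is at most $6$.

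The total is at most $7n+n+10n=18n$. ∎

**Theorem 4:** Let $G$ be any connected network.

1) If $\kappa\le1/(1100n)$, there is a perfectly anonymous protocol. It makes at most $108n/s$ calls in expectation before its broadcast.

2) If $\kappa\le1/(122\,d_{\max}\mathrm{St}(Q))$, there is a protocol that is perfectly anonymous within $Q$. For sources in $Q$, it makes at most $12\,d_{\max}\mathrm{St}(Q)/s$ calls in expectation before its broadcast.

*Proof:* The first assertion follows from Lemmas 2 and 3, since $61\cdot18\le1100$.

For the second, root a minimum Steiner tree of $Q$ at any of its nodes. Take as segments the aimed hops from its other nodes to their parents, each with weight $1$. The tree has at most $2\,\mathrm{St}(Q)$ nodes, so this is a routing scheme of load $2d_{\max}\mathrm{St}(Q)$. Apply Lemma 2. ∎

**Remark 4:** By Theorems 1 and 4, the threshold for hiding among all nodes is of order $1/n$ on every connected network, whatever its diameter or degrees. For hiding within $Q$ in a bounded-degree network, it is of order $1/\mathrm{St}(Q)$, regardless of $n$. Some dependence on the degrees is necessary in the latter statement. Two nodes of a complete network have $\mathrm{St}(Q)=1$, yet (4) requires $\kappa\le1/\sqrt{n-1}$.

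**Remark 5:** The protocols need the ratio $\eta$ but not the attacker's sensitivity $\beta$. A small error in the ratio has a small effect. Suppose that the protocol of Lemma 2 is designed for $\eta$, while quiet calls are actually marked with probability $\eta'\le1$. Coupling the marks changes the marked word with probability at most $6\Lambda|\eta'-\eta|/s$. By (8), the protocol remains $(0,\delta)$-differentially private within $Q$, with

$$\delta=\frac15\left|\frac{\eta'}{\eta}-1\right|.$$

## V. CONCLUSIONS AND FUTURE WORKS

We have determined, up to a universal constant, when switchable transmission modes allow asynchronous gossip to hide its source perfectly from an attacker who sees only the order of detected senders. Weakening the attacker uniformly never changes whether this is possible, and noise that affects both sides equally and independently is never enough. What is needed is a contrast of order $n$ between modes that the attacker cannot tell apart. That contrast suffices on every connected network, at an expected cost of $O(n/s)$ additional calls.

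Several questions remain. The constant $1100$ has not been optimized, and the exact threshold is open even for paths. We have not decided the boundary case $\kappa=1/n$ on the complete network. For general candidate sets in networks of large degree, a gap remains between Theorems 1 and 4. It would also be useful to know whether the threshold keeps its order when nodes know only their own neighborhoods.
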